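# A joint Bernshteĭn–von Mises theorem in total variation for hazard regression with logistic relative risk and many covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For the proportional hazards model with logistic relative risk and a Beta process prior, De Blasi & Hjort proved posterior normality for a fixed number of regression coefficients. We study, in total variation, the joint posterior of $p=o(n)$ coefficients and the cumulative baseline hazard on a grid. We assume i.i.d. data, a bounded true coefficient vector, sub-Gaussian covariates that are spread in all directions among fully followed individuals, bounded Beta process parameters with concentration bounded away from zero, and a regular prior for the coefficients, such as the flat or the Jeffreys prior. If the grid cells contain $d_1,\dots,d_m\ge1$ deaths, the joint posterior is asymptotically normal if and only if $p^3/n^2+\sum_j1/d_j\to0$ in probability. The normal law is explicit and comes with an error bound. The original statement, with its centre and covariance unchanged, holds if and only if $p^2/n\to0$. For all $p=o(n)$, the posterior of the coefficients is within $O(n^{-1/2})$ of the partial likelihood posterior, and credible intervals have asymptotically correct coverage for all but a vanishing fraction of the coefficients.

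*Key words:* Bayesian bootstrap, Bernshteĭn–von Mises theorem, Beta processes, growing dimension, hazard regression, Jeffreys prior

## 1. Introduction and summary

Suppose that for each of $n$ individuals we observe a possibly censored lifetime $T_i$, a death indicator $\delta_i$ and covariates $x_i\in\mathbb R^p$. De Blasi & Hjort (2007), hereafter DH, model the cumulative hazard of individual $i$ by
$$dA_i(t)=r(x_i^{\rm t}\gamma)\,dA(t),\qquad r(w)=\frac{e^w}{1+e^w}.\tag{1}$$
They give $A$ a Beta process prior (Hjort, 1990) and $\gamma$ a prior density $\pi$. Their theorem 4 concerns fixed $p$ and bounded covariates. It says that the posterior of $\gamma$ approaches $N_p(\hat\gamma,\Sigma^{-1}/n)$ in total variation, where $\hat\gamma$ maximizes the partial likelihood. It gives no rate and does not cover $A$.

Joint limits for fixed $p$ are known in related models. See Kim (2006) for the Cox model and De Blasi & Hjort (2009) for competing risks; the convergence for $A$ is there weak convergence. Castillo (2012) and Ning & Castillo (2024) treat the Cox model with priors on the hazard rate, again for fixed $p$.

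In growing dimension, the theorems of Ghosal (2000) and Panov & Spokoiny (2015) need $p^3/n$ to be small. Katsevich (2023b) reached $p^2=o(n)$ for generalized linear models, using a method of Kasprzak et al. (2025). Katsevich (2023a) showed that this condition is in general necessary for the Laplace approximation. These results do not apply directly to (1), where an infinite-dimensional parameter must be integrated out and the log-partial likelihood is neither concave nor a sum of independent terms.

The aim of this article is to determine how many coefficients, and how fine a description of $A$, the normal approximation can accommodate at the same time. Under conditions (A1)–(A4) below, and with $p=o(n)$, we obtain the following.

1. The posterior of $\gamma$ and all jumps of $A$ at the death times is within $O(n^{-1/2})$ of a Bayesian bootstrap. This error does not grow with $p$.
2. Take a grid whose cells contain $d_1,\dots,d_m\ge1$ deaths, and put $\kappa=\sum_j1/d_j$. The joint posterior of $\gamma$ and of $A$ on the grid is within $O_p(1)\{(p^3/n^2)^{1/4}+\kappa^{1/2}\}$ of an explicit normal law.
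3. No normal law, however chosen, is a consistent approximation unless $p^3/n^2+\kappa\to_p0$. For balanced cells the exact range is thus $p=o(n^{2/3})$ and $m=o(n^{1/2})$.
4. The normal law of DH has error $O_p(p/\sqrt n)$, and is consistent exactly when $p^2=o(n)$. For most single coefficients it remains valid for all $p=o(n)$.

Section 2 gives the conditions on the data and the facts we need about the partial likelihood. Section 3 describes the posterior and proves the first result. The joint theorem is in section 4 and its converse in section 5. Section 6 makes the comparison with frequentist inference, and section 7 has concluding remarks. The more technical lemmas are proved in an appendix.

## 2. The model and its partial likelihood

### 2.1. Conditions and notation

Throughout, $1\le p=o(n)$. The distribution of the data may change with $n$, but the constant $K\ge1$ may not.

**(A1)** The triples $(T_i^0,T_i^c,x_i)$ are i.i.d. The lifetime $T_i^0$ and the censoring time $T_i^c\le\tau$ are independent given $x_i$, with $T_i=\min(T_i^0,T_i^c)$ and $\delta_i=1\{T_i^0\le T_i^c\}$. Model (1) holds with parameters $(A_*,\gamma_*)$, where $A_*$ is continuous, $1/K\le A_*(\tau)\le K$ and $|\gamma_*|\le K$.

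**(A2)** For every unit vector $v$,
$$E\exp\{(x^{\rm t}v)^2/K^2\}\le2,\qquad \Pr\{x^{\rm t}v\ge1/K,\ T^c=\tau\}\ge1/K.$$

The second part of (A2) plays the role of the centring of covariates in DH. By the Paley–Zygmund inequality it holds, for some $K$, when $x$ is centred and sub-Gaussian, its covariance has eigenvalues bounded away from zero, and $\Pr(T^c=\tau\mid x)$ is bounded away from zero.

We write "whp" for "with probability tending to one". The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K$. The letters $b$ and $C$ denote positive constants that may change from line to line. For arrays, $|\cdot|$ is the Euclidean norm of the entries and $\|\cdot\|$ is the operator norm, and square brackets denote contraction. We also put
$$[v]_q=\Big(n^{-1}\sum_i|x_i^{\rm t}v|^q\Big)^{1/q}.$$
By (A2), for each fixed $k$,
$$E|x_1|^k\lesssim p^{k/2},\qquad E|x_1^{\rm t}x_2|^k\lesssim p^{k/2}.\tag{2}$$

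### 2.2. The partial likelihood in growing dimension

Let $u=\log r$ and $Y_i(t)=1\{T_i\ge t\}$, and define
$$S(t,\gamma)=n^{-1}\sum_iY_i(t)r(x_i^{\rm t}\gamma),\qquad \hat A(t,\gamma)=\sum_{T_i\le t}\frac{\delta_i}{nS(T_i,\gamma)},$$
$$\ell_n(\gamma)=\sum_i\delta_i\{u(x_i^{\rm t}\gamma)-\log nS(T_i,\gamma)\}.$$
Write $w=x^{\rm t}\gamma_*$, $\bar S(t,\gamma)=ES(t,\gamma)$, $\bar S(t)=\bar S(t,\gamma_*)$ and $e(t)=\nabla\bar S(t,\gamma_*)/\bar S(t)$. The score is $U=\nabla\ell_n(\gamma_*)$, and the information matrix is
$$\Sigma=\int_0^\tau E\big[Y(t)r(w)\{u'(w)x-e(t)\}^{\otimes2}\big]\,dA_*(t).$$
The following three lemmas are proved in the appendix.

**Lemma 1.** *Whp the following hold for all unit vectors $v$ and all $h\in\mathbb R^p$.*

*(a) $[v]_2\lesssim1$, $[v]_3^3\lesssim1+p^{3/2}/n$, and*
$$n^{-1}\sum_i\min(1,|x_i^{\rm t}h|)(x_i^{\rm t}v)^2\lesssim|h|^{1/2}+p/n.$$

*(b) Among the individuals with $x_i^{\rm t}v\ge1/K$, at least $bn$ have $T_i=\tau$ and at least $bn$ have $\delta_i=1$. In particular, $S(t,\gamma)\asymp1$ for all $t\le\tau$ and all $\gamma\in\mathbb R^p$.*

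**Lemma 2.** *Let $1\le k\le4$. On the event of lemma 1, for all $\gamma$ and all exponents with $\sum_j1/q_j\le1$,*
$$|\nabla^k\ell_n(\gamma)[v_1,\dots,v_k]|\lesssim n\prod_j[v_j]_{q_j}.\tag{3}$$
*The same holds for $S(t,\cdot)$, $S(t,\cdot)^{-1}$ and $S(t,\cdot)^{-2}$, without the factor $n$. Moreover,*
$$\sup_\gamma|\nabla^k\ell_n(\gamma)|^2=O_p(np^k+n^2p^{k/2}).\tag{4}$$

**Lemma 3.** *(a) $\Sigma\asymp I$.*

*(b) Uniformly in $h$, $\|n^{-1}\nabla^2\ell_n(\gamma_*+h)+\Sigma\|\lesssim|h|^{1/2}+O_p(\sqrt{p/n})$.*

*(c) For every $\eta>0$ there is $b_\eta>0$ such that whp*
$$\ell_n(\gamma_*+h)-\ell_n(\gamma_*)\le-b_\eta n(1+|h|)\quad\text{for all }|h|\ge\eta.$$

*(d) $|U|=O_p(\sqrt{np})$, and $v^{\rm t}U/(nv^{\rm t}\Sigma v)^{1/2}\to_dN(0,1)$ for every non-random sequence $v\ne0$.*

By (a)–(c), whp $\ell_n$ has a unique maximizer $\hat\gamma$, lying in a ball about $\gamma_*$ on which $-\nabla^2\ell_n\asymp nI$. With (d) this gives
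$$|\hat\gamma-\gamma_*|=O_p(\sqrt{p/n}),\qquad J:=-\nabla^2\ell_n(\hat\gamma)\asymp nI\ \text{ whp}.$$

## 3. The prior and the posterior distribution

### 3.1. The class of priors

**(A3)** Independently of $\gamma$, $A$ is a Beta process with parameters $(c,A_0)$, where $A_0$ is continuous, $A_0(\tau)\le K$ and $1/K\le c(t)\le K$.

**(A4)** The density $\pi$ may be improper, and may depend on $n$ and on the covariates. On the ball of radius $1/K$ about $\gamma_*$, the function $f=p^{-1}\log\pi$ is whp twice continuously differentiable, with $\sup(|\nabla f|+\|\nabla^2f\|)=O_p(1)$. For every $\varepsilon_n\to0$,
$$\sup_{|h|\le\varepsilon_n}\|\nabla^2f(\gamma_*+h)-\nabla^2f(\gamma_*)\|\to_p0.$$
Finally, with $v_p$ the volume of the unit ball,
$$\int e^{-p|h|}\pi(\gamma_*+h)\,dh\le v_p\,\pi(\gamma_*)\,e^{o_p(n)}.$$

**Lemma 4.** *Under (A1) and (A2), condition (A4) holds for the flat prior, for $N_p(0,\sigma^2I)$ with $\sigma^2\ge1/p$, and for the Jeffreys prior of DH,*
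$$\pi(\gamma)=\det\Big[n^{-1}\sum_i\{1-r(x_i^{\rm t}\gamma)\}^2x_ix_i^{\rm t}\Big]^{1/2}.$$

The proof is in the appendix. From now on (A1)–(A4) are in force.

### 3.2. Integrating out the Beta process

Almost surely no two deaths are tied. Let $\mathcal R(t)=\{j:T_j\ge t\}$ and $r_j=r(x_j^{\rm t}\gamma)$. For an index set $\mathcal R$ put
$$Q_{\mathcal R}(s,t)=(1-s)^{c(t)-1}\prod_{j\in\mathcal R}(1-r_js),\qquad0<s<1.$$
We use the version of the posterior given in theorems 1 and 2 of DH. Given $\gamma$ and the data,
$$A(t)=A_c(t)+\sum_{T_i\le t}\delta_is_i,$$
with independent components. The process $A_c$ has independent increments and Lévy measure $s^{-1}Q_{\mathcal R(t)}(s,t)c(t)\,ds\,dA_0(t)$. The jump $s_i$ has density proportional to $Q_{\mathcal R(T_i)\setminus i}(s,T_i)$.

The marginal posterior $\Pi_n$ of $\gamma$ has density proportional to $\pi e^{\lambda_n}$. After telescoping the sum in formula (28) of DH,
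$$\lambda_n=\sum_i\delta_i\log\Big\{r_i\int_0^1Q_{\mathcal R(T_i)\setminus i}(s,T_i)\,ds\Big\}-\int_0^\tau\!\!\int_0^1\frac{Q_\emptyset-Q_{\mathcal R(t)}}{s}\,c(t)\,ds\,dA_0(t).$$

**Lemma 5.** *On the event of lemma 1, the following hold for all $\gamma\in\mathbb R^p$.*

*(a) $|\nabla(\lambda_n-\ell_n)|\lesssim1$.*

*(b) The law of the jumps $(s_i)$ is within $Cn^{-1/2}$ in total variation of the law of $(\zeta_i/\{nS(T_i,\gamma)\})$, where the $\zeta_i$ are independent unit exponentials.*

*(c) The first six cumulants of any increment of $nA_c$ lie in $[0,C]$.*

*Proof.* Let $\rho=nS(t,\gamma)\asymp n$, and let $\mathcal R$ be $\mathcal R(t)$ with at most two indices removed. For $s\le1/2$ we have $-C(s+\rho s^2)\le\log Q_{\mathcal R}+\rho s\le Cs$, whence
$$|Q_{\mathcal R}-e^{-\rho s}|\lesssim(s+\rho s^2)e^{-\rho s}.\tag{5}$$
Also $\int_{1/2}^1Q_{\mathcal R}\,ds\lesssim e^{-\rho/2}$. Therefore
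$$\int_0^1s^kQ_{\mathcal R}\,ds=k!\,\rho^{-k-1}\{1+O(1/n)\},\qquad0\le k\le5.\tag{6}$$
The $k$th cumulant of an increment of $A_c$ is the integral of $s^k$ against the Lévy measure. So (6) proves (c).

For (a), regard $\lambda_n-\ell_n$ as a function of $(r_1,\dots,r_n)$. The terms $\log r_i$ cancel, and $\partial Q_{\mathcal R}/\partial r_j=-sQ_{\mathcal R\setminus j}$ for $j\in\mathcal R$. By (6), the double integral has derivative $O(1/n)$ in $r_j$.

A death $i\ne j$ at which $j$ is at risk contributes $-1/\{nS(T_i,\gamma)\}$ to $\partial\ell_n/\partial r_j$. By (6) it contributes the same amount, up to $O(n^{-2})$, to $\partial\lambda_n/\partial r_j$. The case $i=j$ adds $O(1/n)$. Hence $|\partial(\lambda_n-\ell_n)/\partial r_j|\lesssim1/n$, and the chain rule gives $|v^{\rm t}\nabla(\lambda_n-\ell_n)|\lesssim[v]_1\lesssim|v|$.

For (b), extend $Q_{\mathcal R}$ by zero to $s\ge1$. From (5),
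$$\int_0^\infty\rho\,\big(Q_{\mathcal R}^{1/2}-e^{-\rho s/2}\big)^2ds\lesssim n^{-2}.$$
Together with (6), this puts each jump at squared Hellinger distance $O(n^{-2})$ from its exponential counterpart. Squared Hellinger distances are subadditive over the at most $n$ independent jumps. ∎

### 3.3. Reduction to a Bayesian bootstrap

Put $V=-\ell_n-\log\pi$, and let $\Pi_n^{\rm pl}$ have density proportional to $e^{-V}$. By lemma 3 and (A4) we can fix $\eta\in(0,1/K)$ such that whp $\nabla^2V\asymp nI$ on $B=\{|\gamma-\gamma_*|\le\eta\}$. Let $\mu$ be the probability measure on $B$ with density proportional to $e^{-V}$.

We use two standard inequalities (Bakry & Émery, 1985; Bobkov & Ledoux, 2000). A density $e^{-V}$ on a convex set with $\nabla^2V\ge aI$ satisfies the Poincaré and logarithmic Sobolev inequalities with constants of order $1/a$. Combining the latter with Pinsker's inequality, we have, for smooth $g$ and probability measures $\nu$ on $B$,
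$$\operatorname{Var}_\mu g\lesssim n^{-1}E_\mu|\nabla g|^2,\qquad \operatorname{TV}(\nu,\mu)^2\lesssim n^{-1}E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2.\tag{7}$$
The local use of the second inequality is taken from Kasprzak et al. (2025) and Katsevich (2023b).

**Lemma 6.** *Whp $\Pi_n$ and $\Pi_n^{\rm pl}$ are proper and give mass at most $e^{-bn}$ to $\{|\gamma-\gamma_*|>\eta/2\}$. Whp, for every $C^1$ vector field $G$ on $B$,*
$$|E_\mu(G^{\rm t}\nabla V-\operatorname{div}G)|\le e^{-bn}\sup_B(|G|+|\operatorname{div}G|).\tag{8}$$
*Furthermore, $E_\mu|\gamma-\gamma_*|^2=O_p(p/n)$.*

*Proof.* Divide each unnormalized density by its value at $\gamma_*$. By lemma 3(c), lemma 5(a) and (A4), its integral outside radius $\eta/2$ is at most $v_pe^{-bn+o_p(n)}$. By (3) with $k=1$, its integral over the ball of a small radius $\varepsilon$ is at least $v_p\varepsilon^pe^{-C\varepsilon n-o_p(n)}$. A sufficiently small fixed $\varepsilon$ proves the first claim.

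For (8), take a smooth cut-off $\chi$ that is supported inside $B$ and equals one within radius $\eta/2$. The integral of $\operatorname{div}(\chi Ge^{-V})$ is zero. The terms involving $1-\chi$ or $\nabla\chi$ are exponentially small, since $|\nabla V|\lesssim n$ on $B$.

Finally, strong convexity and (8) with $G=h=\gamma-\gamma_*$ give
$$bn\,E_\mu|h|^2\le p+1+|\nabla V(\gamma_*)|\,(E_\mu|h|^2)^{1/2}.$$
Here $|\nabla V(\gamma_*)|=O_p(\sqrt{np})$. ∎

**Theorem 1.** *Assume (A1)–(A4) and $p=o(n)$. Draw $\gamma$ from $\Pi_n^{\rm pl}$, and then draw independent exponential jumps with rates $nS(T_i,\gamma)$ at the death times. Whp the resulting law is within $Cn^{-1/2}$ in total variation of the posterior of $(\gamma,(s_i))$, and $E\{A_c(\tau)\mid{\rm data}\}\le C/n$. The constant $C$ depends only on $K$.*

*Proof.* The density of $\Pi_n(\cdot\mid B)$ with respect to $\mu$ is proportional to $e^{\lambda_n-\ell_n}$. So (7), lemma 5(a) and lemma 6 give
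$$\operatorname{TV}(\Pi_n,\mu)+\operatorname{TV}(\Pi_n^{\rm pl},\mu)\lesssim n^{-1/2}.\tag{9}$$
Parts (b) and (c) of lemma 5 complete the proof. ∎

The approximating scheme is a Bayesian bootstrap of the kind studied by Kim & Lee (2003) for the Cox model.

## 4. Bayesian asymptotics: the joint theorem

Take a grid $0=t_0<t_1<\dots<t_m\le\tau$, which may depend on the data. Let cell $j$ be $(t_{j-1},t_j]$, and suppose that it contains $d_j\ge1$ deaths. Put
$$D_j=A(t_j)-A(t_{j-1}),\qquad\kappa=\sum_{j=1}^m1/d_j.$$
Let $\Pi_{n,m}$ be the posterior of $(\gamma,D_1,\dots,D_m)$. We allow $m=0$, with $\kappa=0$. Summing over the deaths in cell $j$, define
$$M_j(\gamma)=\sum\{nS(T_i,\gamma)\}^{-1},\qquad\sigma_j^2(\gamma)=\sum\{nS(T_i,\gamma)\}^{-2}.$$

The centre for $\gamma$ will be
$$\tilde\gamma=\hat\gamma+a,\qquad a=J^{-1}\big\{\nabla\log\pi(\hat\gamma)+\tfrac12\nabla^3\ell_n(\hat\gamma)[J^{-1}]\big\}.$$
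This is the classical correction from maximizer to posterior mean (Lindley, 1980; Katsevich, 2023a), applied to the partial likelihood.

Let $y\sim N_p(0,J^{-1})$ and $Z_1,\dots,Z_m\sim N(0,1)$ be independent. We define $\mathcal N_{n,m}$ as the normal law of
$$\gamma=\tilde\gamma+y,\qquad D_j=M_j(\tilde\gamma)+\tfrac12\nabla^2M_j(\tilde\gamma)[J^{-1}]+y^{\rm t}\nabla M_j(\tilde\gamma)+\sigma_j(\tilde\gamma)Z_j.\tag{10}$$

**Theorem 2 (Bernshteĭn–von Mises theorem for $(\gamma,A)$).** *Assume (A1)–(A4) and $p=o(n)$. Then*
$$\operatorname{TV}(\Pi_{n,m},\mathcal N_{n,m})\le O_p(1)\big\{p^{3/4}n^{-1/2}+\kappa^{1/2}\big\},$$
*where the $O_p(1)$ factor does not depend on the grid.*

*Proof.* We may assume $p^3\le n^2$, as the bound is otherwise trivial. Then $[v]_3\lesssim|v|$, and (3) gives $\|\nabla^3\ell_n\|\lesssim n$ everywhere. Since $\operatorname{tr}J^{-1}\lesssim p/n$, we get $|a|=O_p(p/n)$. By (2), for each fixed $q$,
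$$E_y[y]_q^q\lesssim n^{-1}\sum_i(|x_i|^2/n)^{q/2}=O_p\{(p/n)^{q/2}\}.\tag{11}$$

*Step 1: the regression coefficients.* The law $\nu=N_p(\tilde\gamma,J^{-1})$ has mass at most $e^{-bn}$ outside $B$. So (7) gives
$$\operatorname{TV}(\nu,\mu)^2\lesssim n^{-1}E_\nu(1_B|g|^2)+e^{-bn},\qquad g=\nabla(\ell_n+\log\pi)(\tilde\gamma+y)+Jy.$$
Expand $\nabla\ell_n$ to second order about $\tilde\gamma$, and call the remainder $g_5$. By the definition of $a$, we have $g=g_1+\dots+g_6$, where
$$\begin{aligned}
g_1&=\nabla\ell_n(\tilde\gamma)+Ja, & g_2&=\{\nabla^2\ell_n(\tilde\gamma)+J\}y,\\
g_3&=\tfrac12\{\nabla^3\ell_n(\tilde\gamma)-\nabla^3\ell_n(\hat\gamma)\}[y,y],\quad & g_4&=\tfrac12\nabla^3\ell_n(\hat\gamma)[yy^{\rm t}-J^{-1}],\\
g_6&=\nabla\log\pi(\tilde\gamma+y)-\nabla\log\pi(\hat\gamma).
\end{aligned}$$
The bound on $\|\nabla^3\ell_n\|$ gives $|g_1|\lesssim n|a|^2$ and $|g_2|\lesssim n|a||y|$. Inequality (3) with exponents $(2,3,12,12)$ and $(2,6,6,6)$ gives
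$$|g_3|\lesssim n|a|[y]_{12}^2,\qquad|g_5|\lesssim n[y]_6^3.$$
On $B$ we have $|g_6|\le O_p(p)(|a|+|y|)$. By (11), these five terms contribute $O_p(p^3/n^2)$ to $n^{-1}E_\nu(1_B|g|^2)$.

The coordinates of $g_4$ are centred Gaussian quadratic forms. Hence, by (4),
$$n^{-1}E_y|g_4|^2\lesssim n^{-3}|\nabla^3\ell_n(\hat\gamma)|^2=O_p(p^3/n^2+p^{3/2}/n).$$
As $p^3/n^2\le p^{3/2}/n$, it follows from (9) that
$$\operatorname{TV}(\Pi_n,\nu)=O_p(p^{3/4}n^{-1/2}).\tag{12}$$

*Step 2: the increments given $\gamma$.* By lemma 5(b) we may make the jumps exponential, at a cost $Cn^{-1/2}$.

We use the following result of Artstein et al. (2004). Let $X_i$ be i.i.d. and standardized, with finite entropy and a Poincaré inequality, and let $\sum\alpha_i^2=1$. Then the Kullback–Leibler divergence of $\sum\alpha_iX_i$ from $N(0,1)$ is at most $C\sum\alpha_i^4$, where $C$ depends only on the law of $X_1$.

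This applies to $X_i=\zeta_i-1$. Since $S\asymp1$, the sum of the jumps in cell $j$ has divergence at most $C/d_j$ from $N(M_j(\gamma),\sigma_j^2(\gamma))$. The cells are independent, so replacing all these sums by normal variables costs $C\kappa^{1/2}$ in total variation.

The increments $\Delta_jA_c$ act as independent shifts. As $\sigma_j\asymp\sqrt{d_j}/n$ and $EA_c(\tau)\lesssim1/n$, removing them costs at most
$$\sum_jE(\Delta_jA_c)/\sigma_j\lesssim\max_jd_j^{-1/2}\le\kappa^{1/2}.$$
All bounds in this step are uniform over $\gamma\in\mathbb R^p$.

*Step 3: linearization in $\gamma$.* By (12) we may take $\gamma=\tilde\gamma+y$. For $\phi=S(t,\cdot)^{-1}$, lemma 2 gives
$$\phi(\gamma)-\phi(\tilde\gamma)-y^{\rm t}\nabla\phi(\tilde\gamma)-\tfrac12\nabla^2\phi(\tilde\gamma)[J^{-1}]=\tfrac12\nabla^2\phi(\tilde\gamma)[yy^{\rm t}-J^{-1}]+O([y]_3^3).$$
The mean square of the right side is $O_p(p/n^2+p^3/n^3)$, uniformly in $t$. Let $M_j'(y)$ be the conditional mean of $D_j$ in (10). Minkowski's inequality and $\sum d_j\le n$ then give
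$$\sum_j\frac{E_y\{M_j(\gamma)-M_j'(y)\}^2}{\sigma_j^2(\tilde\gamma)}=O_p(p/n+p^3/n^2).$$

Lemma 2 also gives $\sigma_j^2(\gamma)/\sigma_j^2(\tilde\gamma)-1=k_j^{\rm t}y+O(|y|^2)$, with $|k_j|\lesssim1$. By the Cauchy–Schwarz inequality $m^2\le n\kappa$. Hence
$$\sum_jE_y\Big\{\frac{\sigma_j^2(\gamma)}{\sigma_j^2(\tilde\gamma)}-1\Big\}^2\lesssim\frac mn+\frac{mp^2}{n^2}\lesssim\kappa+\frac{p^4}{n^3}.$$

The variance ratios are bounded above and below. The last two displays therefore bound, up to a constant, the expected Kullback–Leibler divergence between the conditional law from step 2 and that in (10). Pinsker's inequality finishes the proof. ∎

## 5. Necessity of the conditions

Let $\mathcal D_n$ be the infimum of $\operatorname{TV}(\Pi_{n,m},\nu)$ over all normal laws $\nu$ on $\mathbb R^{p+m}$. The mean and covariance of $\nu$ may thus depend on the data in any way.

**Theorem 3.** *Assume (A1)–(A4) and $p=o(n)$. Then $\mathcal D_n\to_p0$ if and only if $p^3/n^2+\kappa\to_p0$. If $p^3/n^2+\kappa\to_p\infty$, then $\mathcal D_n\to_p1$.*

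The proof detects skewness with a cubic polynomial, and needs two lemmas. Put $\omega(t)=t^{1/2}(1-t)^{-7/2}$, which increases from $0$ to $\infty$ on $[0,1)$.

**Lemma 7.** *Let the law of a random vector $z$ be at total variation distance $t<1$ from a normal law $\nu$, and write $\omega=\omega(t)$.*

*(a) For every polynomial $P$ of degree at most three, $|E_\nu P-EP(z)|\lesssim\omega\{\operatorname{Var}P(z)\}^{1/2}$.*

*(b) Suppose that $z$ has mean zero and covariance $\Gamma\lesssim I$. For a symmetric three-way array $\Theta$ put*
$$F(z)=\Theta[zz^{\rm t}-\Gamma],\qquad P(z)=\Theta[z,z,z]-3z^{\rm t}\Theta[\Gamma].$$
*If $\operatorname{Var}P(z)+E|F(z)|^2\lesssim|\Theta|^2$, then $|E\,\Theta[z,z,z]|\lesssim(\omega+\omega^3)|\Theta|$.*

*Proof.* For (a), standardize so that $P(z)$ has mean zero and variance at most one, and put $\varepsilon=1-t$. Chebyshev's inequality gives $\nu\{|P|\le(2/\varepsilon)^{1/2}\}\ge\varepsilon/2$. By theorem 8 of Carbery & Wright (2001),
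$$\nu\{|P|\le\alpha(E_\nu P^2)^{1/2}\}\le C\alpha^{1/3}$$
for all $\alpha>0$, with $C$ absolute. Hence $E_\nu P^2\lesssim\varepsilon^{-7}$. By the Cauchy–Schwarz inequality, $|E_\nu P-EP(z)|\le(2t)^{1/2}(1+E_\nu P^2)^{1/2}$.

For (b), part (a) for linear functions shows that the mean $\theta$ of $\nu$ has $|\theta|\lesssim\omega$. Since $P$ is odd, $E_\nu P(\cdot-\theta)=0$. On the other hand,
$$P(z-\theta)=P(z)-3\theta^{\rm t}F(z)+3\Theta[z,\theta,\theta]-\Theta[\theta,\theta,\theta].$$
This has mean $E\,\Theta[z,z,z]-\Theta[\theta,\theta,\theta]$ and standard deviation $\lesssim(1+|\theta|^2)|\Theta|$. Now apply (a). ∎

**Lemma 8.** *If $\liminf p^3/n^2>0$, then whp $|E_\mu\nabla^3\ell_n|^2\gtrsim np^3$. If $\liminf p^2/n>0$, then whp $|E_\mu\nabla^2\ell_n+n\Sigma|^2\gtrsim np^2$.*

Lemma 8 is proved in the appendix. We apply these lemmas in the coordinates
$$z=H^{1/2}(\gamma-\bar\gamma),\qquad\bar\gamma=E_\mu\gamma,\qquad H=E_\mu\nabla^2V\asymp nI.\tag{13}$$
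Write $\partial$ for differentiation in $z$, and put $\Gamma=E_\mu zz^{\rm t}$ and $R=\partial V-z$. In these coordinates $E_\mu\partial^2V=I$ and $\|\partial^2V\|\lesssim1$, and the Poincaré constant is $\lesssim1$.

After normalization, each vector field to which we apply (8) is bounded by a power of $n$, as is its divergence. We therefore suppress the exponentially small errors. Thus $E_\mu\partial V=0$ and $E_\mu(\partial V\,z^{\rm t})=I$. The Poincaré inequality gives $\Gamma\lesssim I$ and $E_\mu(\partial V)^{\otimes2}\lesssim I$. The Cauchy–Schwarz inequality then gives $\Gamma\gtrsim I$.

*Proof of theorem 3.* Sufficiency follows from theorem 2. We prove one lower bound in terms of $p$ and one in terms of $\kappa$. The remaining assertions then follow by passing to subsequences.

*The regression coefficients.* Suppose $\liminf p^3/n^2>0$, and put $\Theta=-E_\mu\partial^3\ell_n$. By lemma 8, whp $|\Theta|^2\gtrsim p^3/n^2$. With $F$ and $P$ as in lemma 7, we have $\partial P=3F$ and $E_\mu F=0$. The Poincaré inequality gives
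$$\operatorname{Var}_\mu P\lesssim E_\mu|F|^2\lesssim|\Theta|^2.$$

We next bound $E_\mu|F|^2$ from below. Let $\Theta_k$ be the $k$th matrix slice of $\Theta$. Formula (8) for the field $F_k\Theta_kz$ reads
$$2E_\mu|\Theta_kz|^2=\operatorname{Cov}_\mu(F_k,\ z^{\rm t}\Theta_k\partial V).$$
The left side is $\gtrsim|\Theta_k|^2$. By the Poincaré inequality, $\operatorname{Var}_\mu(z^{\rm t}\Theta_k\partial V)\lesssim|\Theta_k|^2$. Hence $E_\mu F_k^2\gtrsim|\Theta_k|^2$, and so $E_\mu|F|^2\asymp|\Theta|^2$.

The vector $R'=R-F/2$ has mean zero, and
$$\partial R'=\{E_\mu\partial^2\ell_n-\partial^2\ell_n-\Theta[z]\}+\{E_\mu\partial^2\log\pi-\partial^2\log\pi\}.$$
The first bracket and its derivative both have mean zero. Two applications of the Poincaré inequality and (4) bound its mean square by
$$CE_\mu|\partial^4\ell_n|^2=O_p(p^4/n^3+p^2/n^2)=o_p(p^3/n^2).$$
The second bracket has mean square $\lesssim n^{-2}p^3E_\mu\|\nabla^2f(\gamma)-\nabla^2f(\gamma_*)\|^2$. This is $o_p(p^3/n^2)$ by (A4) and lemma 6. One more application of the Poincaré inequality gives $E_\mu|R'|^2=o_p(|\Theta|^2)$.

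The divergence of $F$ is linear in $z$, so (8) gives $E_\mu F^{\rm t}\partial V=0$. Since $\partial V=z+F/2+R'$, whp
$$-E_\mu\Theta[z,z,z]=\tfrac12E_\mu|F|^2+E_\mu F^{\rm t}R'\gtrsim|\Theta|^2.$$
By lemma 7(b), every normal law at distance $t<1$ from $\mu$ satisfies
$$\omega(t)+\omega(t)^3\gtrsim(p^3/n^2)^{1/2}.$$
Taking marginals does not increase total variation. By (9), $\mathcal D_n$ is therefore whp bounded away from zero, and it tends to one if $p^3/n^2\to\infty$.

*The increments.* Make the jumps exponential, at a cost $Cn^{-1/2}$, and fix any $\gamma$. The $D_j$ are independent. By lemma 5(c), the first six cumulants of $nD_j$ are all $\asymp d_j$. The standardized increments $z_j$ thus satisfy $\beta_j:=Ez_j^3\asymp d_j^{-1/2}$ and $Ez_j^6\lesssim1$.

Take $\Theta$ diagonal with entries $\beta_j$. The hypothesis of lemma 7(b) holds by independence, and $E\,\Theta[z,z,z]=|\Theta|^2\asymp\kappa$. Hence the conditional law of $(D_j)$ is at distance at least $\Psi(\kappa)$ from every normal law. Here $\Psi$ is increasing and positive on $(0,\infty)$, tends to one at infinity, and depends only on $K$.

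Degenerate normal laws are at distance one from the joint law, and the others have normal conditional laws. The conditional Hellinger affinities are at most $\{1-\Psi(\kappa)^2\}^{1/2}$, so the same is true of the joint affinity. Thus whp
$$\mathcal D_n\ge1-\{1-\Psi(\kappa)^2\}^{1/2}-Cn^{-1/2}.\qquad∎$$

## 6. Agreement with frequentist inference

We now return to the centre and covariance used by DH. Part (c) below is the process limit that they mention, for fixed $p$, without proof.

**Theorem 4.** *Assume (A1)–(A4) and $p=o(n)$.*

*(a) $\operatorname{TV}\{\Pi_n,N_p(\hat\gamma,\Sigma^{-1}/n)\}=O_p(p/\sqrt n)$.*

*(b) This distance tends to zero in probability if and only if $p^2/n\to0$. It tends to one in probability if $p^2/n\to\infty$.*

*(c) If $p^2/n\to0$, a posterior draw $(A,\gamma)$ can be coupled with a Brownian motion $\mathbb W$, independent of $\gamma$ and the data, such that*
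$$\sup_{t\le\tau}\Big|\sqrt n\{A(t)-\hat A(t,\hat\gamma)\}+\sqrt n(\gamma-\hat\gamma)^{\rm t}\!\int_0^te\,dA_*-\mathbb W\Big(\int_0^t\frac{dA_*}{\bar S}\Big)\Big|\to_p0.$$

*Proof.* (a) We may assume $p^2\le n$. Lemma 3(b) at $h=0$ and $\|\nabla^3\ell_n\|\lesssim n$ give $\|J/n-\Sigma\|=O_p(\sqrt{p/n})$. The Kullback–Leibler divergence between $N_p(\tilde\gamma,J^{-1})$ and $N_p(\hat\gamma,\Sigma^{-1}/n)$ is therefore
$$\lesssim n|a|^2+|J/n-\Sigma|^2=O_p(p^2/n).$$
Now use (12).

(b) Suppose $\liminf p^2/n>0$. In the coordinates (13), the normal law has covariance $\Gamma'=H^{1/2}(n\Sigma)^{-1}H^{1/2}$. The prior contributes $O_p(p^{3/2})=o_p(p\sqrt n)$ to $|H-n\Sigma|$. So lemma 8 gives $|\Gamma'-I|\gtrsim p/\sqrt n$ whp.

On the other hand $\Gamma-I=-E_\mu Rz^{\rm t}$. By the Poincaré inequality, (4) and (A4),
$$|\Gamma-I|^2\lesssim E_\mu|R|^2\lesssim E_\mu|\partial^2V-I|^2=O_p(p^3/n^2+p^{3/2}/n)=o_p(p^2/n).$$
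Hence $|\Gamma'-\Gamma|\gtrsim p/\sqrt n$ whp.

Let $t$ be the distance from $\mu$ to the normal law. Apply lemma 7(a) to linear functions and to $z^{\rm t}(\Gamma'-\Gamma)z$, whose variance under $\mu$ is $\lesssim|\Gamma'-\Gamma|^2$. This gives $|\Gamma'-\Gamma|\lesssim\omega(t)+\omega(t)^2$. With (9) and (a), the claims follow.

(c) By lemma 5 we can couple so that, off an event of vanishing probability and uniformly in $t$,
$$\sqrt n\{A(t)-\hat A(t,\gamma)\}=n^{-1/2}\sum_{T_i\le t}\frac{\delta_i(\zeta_i-1)}{S(T_i,\gamma)}+o_p(1),$$
with the $\zeta_i$ independent of $\gamma$ and the data. By lemmas 2 and 6 and (16) in the appendix, $\sup_t|S(t,\gamma)-\bar S(t)|\to_p0$. Kolmogorov's inequality thus allows us to replace $S(T_i,\gamma)$ by $\bar S(T_i)$.

Given the data, embed the resulting sum in $\mathbb W$ by Skorohod's method. The stopping time increments are independent, with means $\delta_i/\{n\bar S(T_i)^2\}$ and variances $O(n^{-2})$. By Kolmogorov's inequality and (15), their partial sums are uniformly within $o_p(1)$ of $\int_0^tdA_*/\bar S$. Uniform continuity of $\mathbb W$ on bounded intervals gives the Brownian term.

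Finally, lemma 2, (15) and (16) give $\nabla\hat A(t,\cdot)=-\int_0^te\,dA_*+O_p(\sqrt{p/n})$, uniformly in $t$ and on the segment from $\hat\gamma$ to $\gamma$. Linearizing $\sqrt n\,\hat A(t,\cdot)$ therefore costs $O_p(p/\sqrt n)$. ∎

Most single coefficients behave well even where joint normality fails. Let $\Pi_n^{(j)}$ be the posterior of $\gamma_j$, and let $I_j$ be its equal-tailed credible interval of level $1-\alpha$.

**Theorem 5.** *Assume (A1)–(A4) and $p=o(n)$. Then*
$$\frac1p\sum_{j=1}^p\operatorname{TV}\big\{\Pi_n^{(j)},N(\hat\gamma_j,(\Sigma^{-1})_{jj}/n)\big\}\to_p0,\qquad\frac1p\sum_{j=1}^p\big|\Pr(\gamma_{*j}\in I_j)-(1-\alpha)\big|\to0.$$

*Proof.* We use Stein's method; see Rosa (2026) for its use with a localized posterior. By lemmas 3(b) and 6, $\|H/n-\Sigma\|\to_p0$ and $E_\mu\|\partial R\|^2\to_p0$. The Poincaré inequality then gives $E_\mu(v^{\rm t}R)^2\to_p0$, uniformly over unit vectors $v$. Formula (8) for the field $g(v^{\rm t}z)v$ reads
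$$E_\mu\{g'(v^{\rm t}z)-v^{\rm t}z\,g(v^{\rm t}z)\}=E_\mu\{v^{\rm t}R\;g(v^{\rm t}z)\}.$$
For continuous test functions with values in $[0,1]$, the solution $g$ of Stein's equation has $|g|,|g'|\le2$ (Chen et al., 2011, lemma 2.4). Hence $v^{\rm t}z$ approaches $N(0,1)$ in total variation, uniformly in $v$.

Integrating lemma 3(b) gives
$$\big|\nabla\ell_n(\gamma_*+h)-U+n\Sigma h\big|\lesssim n|h|\{|h|^{1/2}+O_p(\sqrt{p/n})\}.$$
We have $\nabla\ell_n(\hat\gamma)=0$, and $|E_\mu\nabla\ell_n|=O_p(p)$ by (8). So both $\hat\gamma$ and $\bar\gamma$ equal $\gamma_*+(n\Sigma)^{-1}U$ up to remainders of norm $o_p(\sqrt{p/n})$.

The coordinates of these remainders have average square $o_p(1/n)$. With (9), this proves the first claim. It also shows that the remainders are $o_p(n^{-1/2})$ in each coordinate, uniformly over a non-random set of $p-o(p)$ coordinates. For those coordinates, lemma 3(d) gives the coverage. ∎

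## 7. Concluding remarks

*Fixed dimension and continuous priors.* Suppose that $p$ and the data distribution are fixed, and that $\pi$ is a fixed proper or bounded density, merely continuous and positive at $\gamma_*$. The tail bound of lemma 6 then holds for every radius. On a small ball about $\gamma_*$, the posterior density has an almost constant ratio to the one for the flat prior. Theorem 4(a) for the flat prior thus recovers the conclusion of DH under (A1)–(A3).

*Covariates on both sides of zero.* Some condition like the second part of (A2) is needed. If $x$ takes only the values 1 and 2, then $\gamma$ is identified only through $r(2\gamma)/r(\gamma)$. This ratio equals one at $\gamma=0$ and tends to one as $\gamma\to\infty$, so it is not injective.

*The two exponents.* The grid restriction comes from the skewness of each cell. The restriction on $p$ comes from the $n$ nearly orthogonal arrays $x_i^{\otimes3}$, whose effect no choice of centre can remove. The exponent $2/3$ also occurs in Portnoy's (1988) chi-squared approximation for likelihood ratios in exponential families.

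*Questions left open.* We have shown that the range in theorem 2 is exact, but not that its rate is optimal for every design. Theorem 2 approximates the posterior, and does not assert frequentist coverage of arbitrary joint credible sets. The proofs use the boundedness of $r$, and we make no claim for the Cox model.

## Appendix: proofs of lemmas 1–4 and 8

By (A1) and (A2) there is a constant $L$ such that, for all unit vectors $v$,
$$\Pr\{x^{\rm t}v\ge1/K,\ |w|\le L,\ T^c=\tau\}\ge1/(2K).\tag{14}$$
Given $x$ with $|w|\le L$, and given $T^c=\tau$, both death and survival to $\tau$ have probability $\gtrsim1$.

We also need a maximal inequality. Let $(T_i,g_i)$ be i.i.d., with $g_i$ in a Euclidean space. Symmetrization, ordering by $T_i$ and Doob's inequality give
$$E\sup_t\Big|n^{-1}\sum_iY_i(t)g_i-EY(t)g\Big|^2\lesssim E|g|^2/n.\tag{15}$$
The same holds with $1\{T_i\le t\}$ in place of $Y_i(t)$.

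*Proof of lemma 1.* For a unit vector $v$ and a set $\mathcal J$ of $k$ indices, $E\exp\{\sum_{\mathcal J}(x_i^{\rm t}v)^2/K^2\}\le2^k$. Apply Markov's inequality, with a union bound over $k$, over the at most $(en/k)^k$ sets, and over a $1/4$-net of at most $9^p$ unit vectors. Whp, for all $k$, $\mathcal J$ and $v$,
$$\sum_{i\in\mathcal J}(x_i^{\rm t}v)^2\lesssim p+k\log(en/k).$$
Taking $k=n$ gives $[v]_2\lesssim1$. The $k$th largest $(x_i^{\rm t}v)^2$ is $\lesssim p/k+\log(en/k)$, and summing the powers $3/2$ gives the bound on $[v]_3$.

For the last bound in (a) we may assume $|h|\le1$. At most $Cn|h|$ indices have $|x_i^{\rm t}h|>|h|^{1/2}$. Apply the display to these indices, and the bound on $[v]_2$ to the rest.

For (b), the two events in question have probabilities $\gtrsim1$, by (14). Half-spaces have Vapnik–Chervonenkis dimension $p+1=o(n)$, so the empirical frequencies converge uniformly in $v$. Taking $v$ in the direction of $\gamma$ shows that at least $bn$ terms of $nS(\tau,\gamma)$ are at least $1/2$. ∎

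*Proof of lemma 2.* The derivatives of $u$ and $r$ of each positive order are bounded. Hölder's inequality therefore gives (3) for $\sum_i\delta_iu(x_i^{\rm t}\gamma)$ and for $nS$. A $k$th derivative of $\log S$, $S^{-1}$ or $S^{-2}$ is a bounded combination of tensor products of derivatives of $S$, with orders summing to $k$. This proves (3) and its variants.

Put $G_j=n^{-2}\sum_{i,l}|x_i^{\rm t}x_l|^j$. For bounded $\alpha_i$ and $j\le k$,
$$\Big|n^{-1}\sum_i\alpha_ix_i^{\otimes j}\Big|^2\lesssim G_j\le G_k^{j/k}.$$
Hence $|\nabla^k\ell_n|^2\lesssim n^2G_k$. By (2), $EG_k\lesssim p^k/n+p^{k/2}$. ∎

*Proof of lemma 3.* (a) For a unit vector $v$, the two events
$$\mathcal E_\pm=\{\pm x^{\rm t}v\ge1/K,\ |w|\le L,\ T=\tau\}$$
have probabilities $\gtrsim1$. On them $\pm u'(w)x^{\rm t}v\ge b$. Whatever the value of $e(t)^{\rm t}v$, on one of the two events it differs from $u'(w)x^{\rm t}v$ by at least $b$. Hence $v^{\rm t}\Sigma v\gtrsim1$. The upper bound follows from (A2), since $\bar S\asymp1$ and $|e|\lesssim1$.

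(b) Put $E_n=\nabla S/S$. By (15), uniformly in $t$,
$$|S(t,\gamma_*)-\bar S(t)|+|\hat A(t,\gamma_*)-A_*(t)|=O_p(n^{-1/2}),\qquad|E_n(t,\gamma_*)-e(t)|=O_p(\sqrt{p/n}).\tag{16}$$
For $k=2,3$, differentiation gives
$$\nabla^k\ell_n(\gamma)=\sum_i\xi_{ki}(\gamma)x_i^{\otimes k}+\Lambda_k(\gamma),\qquad\xi_{ki}(\gamma)=\delta_iu^{(k)}(x_i^{\rm t}\gamma)-r^{(k)}(x_i^{\rm t}\gamma)\hat A(T_i,\gamma).\tag{17}$$
Here $\Lambda_2=\sum_i\delta_iE_n(T_i,\gamma)^{\otimes2}$. The array $\Lambda_3$ is built from $\nabla^2S\otimes\nabla S$ and $(\nabla S)^{\otimes3}$, so $|\Lambda_3|\lesssim n\sqrt p$.

Define the bounded variables $\xi_{ki}=\delta_iu^{(k)}(w_i)-r^{(k)}(w_i)A_*(T_i)$, and put
$$X_{ki}=\xi_{ki}x_i^{\otimes k},\qquad W_k=\sum_i(X_{ki}-EX_{k1}).$$
Since $r''=r(u''+u'^2)$, we have $EX_{21}+\int e^{\otimes2}\bar S\,dA_*=-\Sigma$. By (15), (16) and lemma 2, uniformly in $i$ and $h$,
$$|\xi_{ki}(\gamma_*+h)-\xi_{ki}|\lesssim\min(1,|x_i^{\rm t}h|)+|h|+O_p(n^{-1/2}),\tag{18}$$
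$$\Big|n^{-1}\Lambda_2(\gamma_*+h)-\int e^{\otimes2}\bar S\,dA_*\Big|\lesssim|h|+O_p(\sqrt{p/n}).\tag{19}$$
Bernstein's inequality on a $1/4$-net gives $\|W_2\|=O_p(\sqrt{np})$. With lemma 1(a), these bounds prove (b) for $|h|\le1$. For larger $h$ use (3).

(c) Let $\gamma=\gamma_*+h$, $D=u(x^{\rm t}\gamma)-u(w)$ and $a_t=\log\{\bar S(t,\gamma)/\bar S(t)\}$. Put $\psi(y)=e^y-1-y\ge0$. Since $E\{Y(t)r(w)(e^{D-a_t}-1)\}=0$,
$$\bar\ell(\gamma):=E\,\delta(D-a_T)=-\int_0^\tau E\{Y(t)r(w)\psi(D-a_t)\}\,dA_*(t).$$
If $|h|\ge\eta$ and $v=h/|h|$, then $\pm D\ge b_\eta$ on $\mathcal E_\pm$. The argument in (a) gives $\bar\ell(\gamma)\le-b_\eta$, with a smaller $b_\eta$.

Fix a ball about $\gamma_*$ and $\varepsilon>0$. At each point of the ball, $n^{-1}\{\ell_n(\gamma)-\ell_n(\gamma_*)\}$ is within $\varepsilon$ of $\bar\ell(\gamma)$, except with probability at most $e^{-b_\varepsilon n}$ for large $n$. This follows from Hoeffding's inequality for sub-Gaussian variables, using monotonicity in $t$ to control $\sup_t|S-\bar S|$. Both functions have bounded Lipschitz constants whp, and an $\varepsilon$-net of the ball has $e^{o(n)}$ points. The convergence is thus uniform, which proves (c) on any fixed ball.

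For large $|\gamma|$, use $u(y)\le\min(y,0)$ and lemma 1(b) with $v=-\gamma/|\gamma|$. This gives $\ell_n(\gamma)-\ell_n(\gamma_*)\le Cn-bn|\gamma|$, which completes (c).

(d) With the counting process martingales $\mathcal M_i$,
$$U=\sum_i\int_0^\tau\{u'(w_i)x_i-E_n(t,\gamma_*)\}\,d\mathcal M_i(t).$$
As $E_n$ is the weighted mean of the $u'(w_i)x_i$, we get $E|U|^2\lesssim nE|x|^2\lesssim np$. For a unit vector $v$, replacing $E_n$ by $e$ changes $v^{\rm t}U$ by a martingale whose predictable variation is $O_p(1)$, by (15). What remains is a sum of i.i.d. centred variables with variance $v^{\rm t}\Sigma v$ and bounded fourth moments. Lenglart's inequality and Lyapunov's theorem finish the proof. ∎

*Proof of lemma 4.* We have $\int e^{-p|h|}dh=v_p\,p!/p^p\le v_p$. The tail condition therefore holds whenever $\sup\pi\le C^p\pi(\gamma_*)$. The claims for the flat and normal priors are now immediate.

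For the Jeffreys prior, let $\mathcal I(\gamma)$ be the matrix in its definition. By lemma 1, $\mathcal I\lesssim I$ everywhere. Also $\mathcal I\gtrsim I$ on $\{|\gamma-\gamma_*|\le1\}$. Indeed, at least $bn$ individuals have $x_i^{\rm t}v\ge1/K$, and at most $bn/2$ have $|x_i^{\rm t}\gamma|$ above a large constant. The tail condition follows.

For derivatives in a unit direction $v$,
$$2p\,\partial_vf=\operatorname{tr}(\mathcal I^{-1}\partial_v\mathcal I),\qquad2p\,\partial_v^2f=\operatorname{tr}(\mathcal I^{-1}\partial_v^2\mathcal I)-\operatorname{tr}\{(\mathcal I^{-1}\partial_v\mathcal I)^2\}.\tag{20}$$
A matrix $n^{-1}\sum\alpha_ix_ix_i^{\rm t}$ has trace norm at most $n^{-1}\sum|\alpha_i||x_i|^2$. Its squared Euclidean norm is at most
$$n^{-2}\sum_{i,l}\alpha_i^2(x_i^{\rm t}x_l)^2\lesssim n^{-1}\sum_i\alpha_i^2|x_i|^2.$$
Define
$$\vartheta(\varepsilon)=\sup_{|v|=1,\,|h|\le\varepsilon}\frac1{np}\sum_i|x_i|^2\min(1,|x_i^{\rm t}h|)(x_i^{\rm t}v)^2,$$
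and let $\vartheta$ be the same quantity without the minimum. The trace norm of $\partial_v^2\mathcal I$ and the squared Euclidean norm of $\partial_v\mathcal I$ are then $\lesssim p\vartheta$. For their increments from $\gamma_*$ to $\gamma_*+h$, the bound is $p\vartheta(|h|)$.

Split the sums according to whether $|x_i|^2\le\Lambda p$. By lemma 1(a),
$$\vartheta\lesssim\Lambda+\rho_\Lambda,\qquad\vartheta(\varepsilon)\lesssim\Lambda(\varepsilon^{1/2}+p/n)+\rho_\Lambda,\qquad\rho_\Lambda=\frac1{np}\sum_i|x_i|^41\{|x_i|^2>\Lambda p\}.$$
A $1/2$-net gives $\Pr(|x|^2>y)\le2\cdot5^pe^{-y/(4K^2)}$. So $E\rho_\Lambda\to0$ as $\Lambda\to\infty$, uniformly in $p$. Thus $\vartheta=O_p(1)$ and $\vartheta(\varepsilon_n)\to_p0$. Lemma 1(a) also gives $\sup_{|h|\le\varepsilon_n}\|\mathcal I(\gamma_*+h)-\mathcal I(\gamma_*)\|\to_p0$. Substitution in (20) proves the rest of (A4). ∎

*Proof of lemma 8.* Let $k\in\{2,3\}$ and $\liminf p^k/n^{k-1}>0$. We use the notation introduced with (17), and first show that
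$$E|X_{k1}|^2\gtrsim p^k.\tag{21}$$
Work on the event $\mathcal E=\{|w|\le L,\ T^c=\tau\}$. Considering first survival and then death shows that
$$E(\xi_{k1}^2\mid x,T^c)\gtrsim r^{(k)}(w)^2+u^{(k)}(w)^2.$$
The right side is $\gtrsim1$. Indeed, $u''=-r(1-r)$ never vanishes, while $u'''=-r(1-r)(1-2r)$ and $r'''=r(1-r)(1-6r+6r^2)$ have no common zero. Applying (14) to the coordinate vectors gives $E(1_{\mathcal E}|x|^2)\gtrsim p$. Jensen's inequality now gives (21).

By (2), $|EX_{k1}|^2\lesssim p^{k/2}$ and $E\langle X_{k1},X_{k2}\rangle^2\lesssim p^k$. In the expansion of $|W_k|^2$, the diagonal terms sum to $nE|X_{k1}-EX_{k1}|^2+O_p(\sqrt n\,p^k)$. The other terms sum to $O_p(np^{k/2})$. Hence
$$|W_k|^2\asymp np^k\quad\text{whp}.$$

Put $\varepsilon_i=E_\mu\xi_{ki}(\gamma)-\xi_{ki}$. By (18) and lemmas 1 and 6, $\sum\varepsilon_i^2=O_p(p)=o_p(n)$. Independence gives
$$E\langle x_1^{\otimes k},W_k\rangle^2\lesssim p^{2k}+np^k=O(p^{2k}).$$
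By the Cauchy–Schwarz inequality, $\langle\sum_i\varepsilon_ix_i^{\otimes k},W_k\rangle=o_p(np^k)$.

For $k=3$, formula (17) gives
$$E_\mu\nabla^3\ell_n=W_3+\sum_i\varepsilon_ix_i^{\otimes3}+nEX_{31}+E_\mu\Lambda_3.$$
The variable $\langle nEX_{31},W_3\rangle$ has second moment $\lesssim n^3p^3$, so it is $o_p(np^3)$. Also $|E_\mu\Lambda_3|\lesssim n\sqrt p=o(\sqrt{np^3})$.

For $k=2$, formulae (17) and (19) show that $E_\mu\nabla^2\ell_n+n\Sigma$ equals $W_2+\sum_i\varepsilon_ix_i^{\otimes2}$ up to an array of Euclidean norm $O_p(\sqrt{np})=o_p(\sqrt{np^2})$.

In both cases, the inner product of the array in the lemma with $W_k$ is $|W_k|^2\{1+o_p(1)\}$. Its norm is therefore whp at least $|W_k|/2$. ∎
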